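# A Short Proof of Selection Consistency and Asymptotic Normality for Shrinkage Inverse Regression in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Summary.** Bondell and Li (2009) showed that their shrinkage inverse regression estimator selects the relevant predictors consistently and is asymptotically normal on them. We give a short, self-contained proof from two comparisons of objective values and the first-order conditions. As in their theorem, the dimensions are fixed, the rank is known, the initial estimator is asymptotically normal, and the penalty diverges more slowly than root-$n$. The weight matrix need only converge in probability to a positive definite limit. We also obtain the limiting covariance explicitly and correct one clause of the original statement. When the initial covariance is nonsingular, every entry in a relevant row has a nondegenerate limit, but the joint limit is nonsingular only if the relevant rows of the target form a matrix of full rank.

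*Keywords*: Asymptotic normality; Inverse regression estimation; Nonnegative garrote; Sufficient dimension reduction; Variable selection

## 1. Introduction

Sufficient dimension reduction (SDR) summarizes a predictor $X\in\mathbb R^p$ by a few linear combinations that carry all its information about a response $Y$. Its target is the *central subspace* $\mathcal S_{Y|X}$, the smallest subspace such that $Y$ and $X$ are independent given the projection of $X$ onto it. Cook and Ni (2005) estimate this subspace by fitting a matrix of low rank to a matrix of inverse regression moments. The resulting *inverse regression estimators* (IRE) ordinarily involve every predictor. To remove the irrelevant ones, Bondell and Li (2009) multiply each row of the fit by a penalized shrinkage factor, extending the garrote of Breiman (1995) and the method of Ni, Cook, and Tsai (2005). Their Theorem 1 asserts consistency in variable selection together with asymptotic normality.

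Two lines of theory bear on that result. The first treats penalties on individual coefficients, including the adaptive lasso (Zou, 2006; Wang and Leng, 2007) and the garrote in linear models (Yuan and Lin, 2007; Zhang, Jeng, and Liu, 2008). The second treats unpenalized minimum discrepancy estimation under smooth constraints (Shapiro, 1986; Cook and Ni, 2005; Portier and Delyon, 2014). Bondell and Li join the two through three lemmas. They divide each row of the fit by its first entry, expand the resulting ratios, and arrive at an artificial linear model. They then invoke the limit law of Cook and Ni and the argument of Zou. Theirs is the only proof of the theorem known to us. Later selection results in SDR, such as those of Chen, Zou, and Cook (2010), Wu and Li (2011), and Qian, Ding, and Cook (2019), concern different estimators.

In this article we prove the theorem directly, without using a limit theorem from either line. A crude bound, obtained by comparing the estimator with the unshrunken fit, is enough for variable selection. One algebraic identity and the normal equations of least squares then linearize both stages of the estimator. Section 2 sets up the problem, and Section 3 states the theorem. Section 4 shows by example that the positive definiteness of the limiting covariance, as originally asserted, can fail. Section 5 compares the proofs and credits the borrowed ideas. The complete proof is in the Appendix.

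## 2. Inverse Regression and Variable Selection

### 2.1. The unshrunken estimator

Let $\theta$ be a $p\times h$ matrix of known rank $d\ge1$, with $p$ and $h$ fixed, and let $\hat\theta$ estimate it from $n$ observations. In SDR, $\theta$ is constructed so that $\mathrm{Span}(\theta)=\mathcal S_{Y|X}$. A symmetric positive definite $ph\times ph$ weight matrix $V_n$, possibly random, defines

$$
\langle M,N\rangle_n=\mathrm{vec}(M)^{\mathsf T}V_n\,\mathrm{vec}(N),\qquad \|M\|_n^2=\langle M,M\rangle_n ,
$$

where $\mathrm{vec}$ stacks the columns of a matrix. The IRE fit is

$$
\hat\vartheta\in\arg\min\left\{\|\hat\theta-M\|_n^2:\ M\in\mathbb R^{p\times h},\ \mathrm{rank}(M)\le d\right\}. \tag{1}
$$

This is the product $\hat\eta\hat\gamma$ of Bondell and Li, since the matrices of rank at most $d$ are exactly the products of a $p\times d$ and a $d\times h$ matrix.

### 2.2. Relevant predictors

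Let $\mathcal A$ index the nonzero rows of $\theta$, and put $q=|\mathcal A|$. When $\mathrm{Span}(\theta)=\mathcal S_{Y|X}$, this is the smallest set of predictors given which $Y$ is independent of the others (Cook, 2004, Proposition 1). That fact interprets $\mathcal A$ and is not used in the proof.

We write $M_{\mathcal A}$ for the submatrix of $M$ formed by the rows in $\mathcal A$. Let $E_j$ be the $p\times p$ matrix with a one in position $(j,j)$ and zeros elsewhere, and let $D=\sum_{j\in\mathcal A}E_j$. Multiplication by $D$ sets the irrelevant rows to zero, so $D\theta=\theta$.

## 3. Shrinkage Estimation and Its Limit

### 3.1. The shrinkage estimator

In the penalized form used in their theorem, the estimator of Bondell and Li is $\tilde\theta=\mathrm{diag}(\hat\alpha)\hat\vartheta$, where

$$
\hat\alpha\in\arg\min_{\alpha\in\mathbb R^p}\Big\{n\|\hat\theta-\mathrm{diag}(\alpha)\hat\vartheta\|_n^2+\lambda_n\sum_{j=1}^p|\alpha_j|\Big\}. \tag{2}
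$$

Any measurable choices of the minimizers in (1) and (2) are allowed. The selected set $\mathcal A_n$ indexes the nonzero rows of $\tilde\theta$.

### 3.2. Asymptotic properties

The limit involves two subspaces of $\mathbb R^{p\times h}$, one for each stage:

$$
\mathcal T=\{B\theta+\theta C:\ B\in\mathbb R^{p\times p},\ C\in\mathbb R^{h\times h}\},\qquad
\mathcal L=\mathrm{Span}\{E_1\theta,\ldots,E_p\theta\}.
$$

We identify matrices with their vectorizations, and linear maps on $\mathbb R^{p\times h}$ with $ph\times ph$ matrices. Let $P_{\mathcal M}$ denote orthogonal projection onto a subspace $\mathcal M$ in the inner product given by the limit $V$ of $V_n$. Define the linear map

$$
K(M)=DP_{\mathcal T}(M)+P_{\mathcal L}\{M-DP_{\mathcal T}(M)\}. \tag{3}
$$

Thus $K$ projects onto $\mathcal T$, deletes the irrelevant rows, and refits the scales of the remaining rows.

**Theorem 1** *In the setting of Section 2, suppose that $\sqrt n\,\mathrm{vec}(\hat\theta-\theta)\to N(0,\Gamma)$ in distribution and that $V_n\to V$ in probability, with $V$ positive definite. If $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$, then the following hold.*

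*(a) Selection: $\Pr(\mathcal A_n=\mathcal A)\to1$.*

*(b) Normality: $\sqrt n(\tilde\theta-\theta)=K\{\sqrt n(\hat\theta-\theta)\}+o_p(1)$. In particular,*

$$
\sqrt n\,\mathrm{vec}(\tilde\theta_{\mathcal A}-\theta_{\mathcal A})\to N(0,\Lambda)
$$

*in distribution, where $\Lambda$ is the principal submatrix of $K\Gamma K^{\mathsf T}$ for the entries in the rows $\mathcal A$.*

*(c) Nondegeneracy: if $\Gamma$ is positive definite, then $\Lambda$ has positive diagonal entries and rank $qh-(q-d)(h-d)$. It is then positive definite if and only if $d=\min(q,h)$.*

Bondell and Li assume that $\Gamma$ is positive definite and that $V_n^{1/2}=V^{1/2}+o(n^{-1/2})$. Their hypotheses imply ours, so (a) and (b) give both of their limit statements in every case they consider. Their statement, which we take from the manuscript version of their article, adds that $\Lambda>0$. Read as positive definiteness, this clause is false in general. Part (c) proves it in all cases where it is true.

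### 3.3. Two members of the family

Partition the range of $Y$ into $h$ fixed slices of positive probability, with indicators $J_1,\ldots,J_h$. Suppose that the observations are independent copies of $(X,Y)$ with finite fourth moments, and that $\Sigma=\mathrm{Var}(X)$ is positive definite. Covariance inverse regression (CIRE; Cook and Ni, 2006) takes the columns of $\theta$ to be $\Sigma^{-1}\mathrm{Cov}(X,YJ_s)$. Sliced inverse regression (SIR; Li, 1991) takes them to be $\Sigma^{-1}\mathrm{Cov}(X,J_s)$. In both cases the sample version $\hat\theta$ is asymptotically normal by the central limit theorem and the delta method.

For CIRE, $V_n$ is the inverse of a consistent estimate of $\Gamma$, and the whole theorem applies when $\Gamma$ is positive definite. For SIR, $V_n=\mathrm{diag}(\hat f)^{-1}\otimes\hat\Sigma$, where $\hat f$ contains the slice proportions. Here $\Gamma$ is singular, because the columns of $\hat\theta$ sum to zero, but (a) and (b) still apply. The weaker condition on $V_n$ is useful for both methods, since sample weights typically fluctuate at order $n^{-1/2}$.

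## 4. An Example

The need for the correction can be checked without Theorem 1. Let $X_1,X_2,\varepsilon$ be independent standard normal variables, and let

$$
Y=2X_1+2X_2+\varepsilon .
$$

Use the CIRE matrix $\hat\theta$ with slices $\{Y\le0\}$ and $\{Y>0\}$, and take $V_n=I_4$. By symmetry the two columns of $\theta$ are equal, and their sum is $\mathrm{Cov}(X,Y)=(2,2)^{\mathsf T}$. Hence all four entries of $\theta$ equal one, $d=1$, and $q=h=2$.

Let $\delta$ be the population residual from the linear regression of $(YJ_1,YJ_2)^{\mathsf T}$ on $X$. The usual covariance formula for least squares gives $\mathrm{vec}(M)^{\mathsf T}\Gamma\,\mathrm{vec}(M)=\mathrm E\{(X^{\mathsf T}M\delta)^2\}$. Given $X$, the response has support $\mathbb R$, so no nontrivial linear combination of $YJ_1=\min(Y,0)$ and $YJ_2=\max(Y,0)$ is constant. Thus $\mathrm{Var}(\delta\mid X)$ is positive definite, and so is $\Gamma$. With $\lambda_n=n^{1/4}$, all the original hypotheses hold.

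Now write $S_n=(s_{jk})=\sqrt n(\tilde\theta-\theta)$. Since $\tilde\theta$ has rank at most one, $\det(\theta+S_n/\sqrt n)=0$, that is,

$$
s_{11}+s_{22}-s_{12}-s_{21}=-\det(S_n)/\sqrt n .
$$

If $S_n$ converges in distribution, the right side tends to zero in probability. Any limit is therefore supported on a hyperplane, in agreement with the rank three given by (c).

## 5. Discussion

The proof uses no reparameterization, expansion of ratios, convergence theorem for minimizers, or manifold theory, and it derives the limit of the unshrunken fit along the way. Two observations account for its length. First, root-$n$ consistency of $\tilde\theta$ need not be proved in advance. The immediate rate $(\lambda_n/n)^{1/2}$ already controls the remainder in the first-order conditions. Second, both fits can be written as $G\hat\vartheta$ for a convergent square matrix $G$, so the same identity linearizes them both.

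The individual tools are familiar. Comparing objective values is the basic inequality of lasso theory (Bühlmann and van de Geer, 2011, Chapter 6). Excluding a variable because its score cannot reach the penalty is the device of Fan and Li (2001), Zou (2006), and Yuan and Lin (2007). The expansion (8) of the unshrunken fit is also known. It underlies the results of Shapiro (1986) and Cook and Ni (2005), and is a case of Portier and Delyon (2014, Proposition 2 of the arXiv version). Our contribution is the short route through both stages, together with formula (3) and the rank of $\Lambda$. Like the original theorem, ours does not treat growing dimensions or a penalty chosen from the data.

## Appendix: Justifications

### Outline of the proof

Put

$$
Z_n=\sqrt n(\hat\theta-\theta),\qquad H_n=\sqrt n(\hat\vartheta-\theta),\qquad S_n=\sqrt n(\tilde\theta-\theta).
$$

We first bound $H_n$ and $S_n$ and deduce (a). We then apply the lemma below once to each stage to obtain (b). Part (c) is a dimension count.

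Limits of random quantities are in probability unless stated otherwise. Since $V_n\to V$ and $V$ is positive definite, the symbols $O_p$ and $o_p$ mean the same for $\|\cdot\|_n$ as for the Euclidean norm. We write $x_n\in\mathcal M+o_p(1)$ when the distance from $x_n$ to $\mathcal M$ tends to zero.

### One lemma

**Lemma 1** *Let $\mathcal M$ be a fixed subspace and let $z_n=O_p(1)$. If $x_n\in\mathcal M+o_p(1)$ and $\langle z_n-x_n,M\rangle_n\to0$ for each fixed $M\in\mathcal M$, then $x_n=P_{\mathcal M}(z_n)+o_p(1)$.*

*Proof of Lemma 1:* In vectorized form, let the columns of $F$ be a basis of $\mathcal M$, and write $x_n=Fc_n+o_p(1)$. The orthogonality condition gives $F^{\mathsf T}V_nFc_n=F^{\mathsf T}V_nz_n+o_p(1)$. Since $F^{\mathsf T}V_nF$ tends to the invertible matrix $F^{\mathsf T}VF$, we obtain $Fc_n=F(F^{\mathsf T}VF)^{-1}F^{\mathsf T}Vz_n+o_p(1)$. $\square$

### Proof of Theorem 1

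*Part (a).* Compare $\hat\vartheta$ with $\theta$ in (1), and $\hat\alpha$ with $(1,\ldots,1)^{\mathsf T}$ in (2):

$$
\|Z_n-H_n\|_n^2\le\|Z_n\|_n^2,\qquad \|Z_n-S_n\|_n^2\le\|Z_n-H_n\|_n^2+p\lambda_n . \tag{4}
$$

Thus $H_n=O_p(1)$ and $Z_n-S_n=O_p(\lambda_n^{1/2})$, so $\hat\vartheta\to\theta$ and $\tilde\theta\to\theta$. For $j\in\mathcal A$, the $j$th rows of $\hat\vartheta$ and $\tilde\theta=\mathrm{diag}(\hat\alpha)\hat\vartheta$ have the same nonzero limit. Hence $\hat\alpha_j\to1$ and $\Pr(j\in\mathcal A_n)\to1$.

At $\hat\alpha$, the derivative of the quadratic term of (2) with respect to $\alpha_j$ is $-g_j$, where

$$
g_j=2\langle Z_n-S_n,\;E_j(\sqrt n\,\theta+H_n)\rangle_n
=2\sqrt n\,\langle Z_n-S_n,\;E_j\theta\rangle_n+O_p(\lambda_n^{1/2}). \tag{5}
$$

Optimality in $\alpha_j$ requires $|g_j|\le\lambda_n$, with equality if $\hat\alpha_j\ne0$. For $j\notin\mathcal A$ we have $E_j\theta=0$, so $g_j=O_p(\lambda_n^{1/2})=o_p(\lambda_n)$ and $\Pr(\hat\alpha_j=0)\to1$. This proves (a), and shows that $\mathrm{diag}(\hat\alpha)\to D$.

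*Part (b).* For every $p\times p$ matrix $G$,

$$
\sqrt n(G\hat\vartheta-\theta)=GH_n+\sqrt n(G-I)\theta . \tag{6}
$$

For the shrinkage stage, take $G=\mathrm{diag}(\hat\alpha)$. The left side of (6) is $S_n$, the last term lies in $\mathcal L$, and $GH_n=DH_n+o_p(1)$. Hence $S_n-DH_n\in\mathcal L+o_p(1)$. By (5) and $|g_j|\le\lambda_n$,

$$
\langle Z_n-S_n,\;E_j\theta\rangle_n=O_p(\lambda_n/\sqrt n)=o_p(1)\qquad\text{for every } j.
$$

Lemma 1, with $x_n=S_n-DH_n$ and $z_n=Z_n-DH_n$, gives

$$
S_n=DH_n+P_{\mathcal L}(Z_n-DH_n)+o_p(1). \tag{7}
$$

For the unshrunken stage, choose $d$ linearly independent columns of $\theta$, and let $\eta_n$ consist of the same columns of $\hat\vartheta$. With probability tending to one, $\eta_n$ has rank $d$ and therefore spans the column space of $\hat\vartheta$. On that event take $G=\eta_n(\eta_n^{\mathsf T}\eta_n)^{-1}\eta_n^{\mathsf T}$. Then $G\hat\vartheta=\hat\vartheta$, and $G$ tends to the Euclidean projection $\Pi$ onto $\mathrm{Span}(\theta)$. So (6) reads

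$$
H_n=\Pi H_n+\sqrt n(G-I)\theta+o_p(1).
$$

The first term has the form $\theta C$ and the second has the form $B\theta$. Hence $H_n\in\mathcal T+o_p(1)$.

For fixed $B$ and $C$, the matrix $(I+tB)\hat\vartheta(I+tC)$ is feasible in (1) for all real $t$. Differentiating the objective at $t=0$ gives $\langle Z_n-H_n,\,B\hat\vartheta+\hat\vartheta C\rangle_n=0$. Since $Z_n-H_n=O_p(1)$ and $\hat\vartheta\to\theta$, it follows that $\langle Z_n-H_n,\,B\theta+\theta C\rangle_n\to0$. Lemma 1 now gives

$$
H_n=P_{\mathcal T}(Z_n)+o_p(1). \tag{8}
$$

Substituting (8) into (7) yields $S_n=K(Z_n)+o_p(1)$, and Slutsky's theorem completes (b).

*Part (c).* Since $D(B\theta+\theta C)=DB\theta+\theta C$, we have $\mathcal L\subseteq D\mathcal T\subseteq\mathcal T$. By (3), $K$ maps into $D\mathcal T$ and fixes each element of $D\mathcal T$, so its range is $D\mathcal T$. When $\Gamma$ is positive definite, the range of $\Lambda$ is therefore the vectorization of

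$$
\{M_{\mathcal A}:M\in D\mathcal T\}=\{B\theta_{\mathcal A}+\theta_{\mathcal A}C:\ B\in\mathbb R^{q\times q},\ C\in\mathbb R^{h\times h}\}.
$$

Every row of $\theta_{\mathcal A}$ is nonzero, so no entry of $\theta_{\mathcal A}C$ vanishes for all $C$. Thus the positive semidefinite matrix $\Lambda$ has no zero row, and its diagonal is positive.

Finally, change bases in $\mathbb R^q$ and $\mathbb R^h$ so that $\theta_{\mathcal A}$ has $I_d$ in its upper left corner and zeros elsewhere. The displayed space then consists of all matrices whose lower right $(q-d)\times(h-d)$ block is zero. Its dimension is $qh-(q-d)(h-d)$. $\square$
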